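\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\A}{\mathfrak{A}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\Y}{\mathfrak{Y}}
\newcommand{\Pf}{\mathfrak{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\vp}{\varphi}
\newcommand{\sig}{\mathsf{sig}}
\newcommand{\Hom}{\mathsf{hom}}
\newcommand{\Step}{\mathsf{Step}}
\newcommand{\Reach}{\mathsf{Reach}}
\newcommand{\cut}{\mathsf{cut}}
\newcommand{\allo}{\forall^{<}}
\newcommand{\below}{{\downarrow}}

\title{A Decidable Extension of Unary Negation Fixed Point Logic\\ with Uniform Interpolation}
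\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that unary negation fixed point logic (UNFP) has an extension that is closed under Boolean operations, has computable uniform interpolants, and has decidable satisfiability and finite satisfiability problems. No bound on the number of variables is imposed. The same holds for guarded negation fixed point logic (GNFP), provided that the guards come from a fixed finite set of predicates that are never forgotten. As a consequence, deductive conservative extensions are decidable in UNFP, and they are decidable in GNFP and in its first-order fragment whenever the extension uses no new predicate as a guard. Admitting a single new binary guard leads to undecidability.
\end{abstract}

\section{Introduction}

When axioms are added to a theory, one wants to know whether they have new consequences in the old vocabulary. If they have none, the extension is \emph{conservative}. A natural way to decide this is to forget the new symbols, that is, to compute a \emph{uniform interpolant}, and to check that the old theory implies it. The interpolant may belong to a stronger logic than the axioms, as long as that logic is decidable. The model for such a logic is the modal $\mu$-calculus, which is decidable and contains the uniform interpolants of all its formulas~\cite{DH}. Conservative extensions and forgetting have since become standard reasoning tasks for ontologies~\cite{GLW,LW}.

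Jung, Lutz, Martel, Schneider, and Wolter~\cite{JLMSW} asked why conservative extensions are decidable in modal and description logics, and how far this goes. They proved decidability for the two-variable guarded fragment GF$^2$. They also proved undecidability for every fragment of first-order logic that contains the two-variable fragment or the three-variable guarded fragment, and inferred that none of these has a decidable extension with effective uniform interpolation. This applies in particular to the guarded negation fragment GNF~\cite{BCS}. They suggested that decidability is tied to models that are trees, as opposed to models of bounded treewidth, and left open what happens when fixed points are added.

One prominent fragment is not covered by their results. The unary negation fragment UNF~\cite{CS} contains modal logic and all conjunctive queries, and its fixed point extension UNFP contains the two-way $\mu$-calculus and monadic Datalog. Neither has the tree model property. This leads to two questions:
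\begin{enumerate}
\item Does UNF, or even UNFP, have a decidable extension with effective uniform interpolation?
\item Which feature of guarded negation makes conservative extensions undecidable?
\end{enumerate}

The closest earlier results bound the \emph{width} of formulas, that is, the number of free variables in subformulas. Benedikt, ten Cate, and Vanden Boom~\cite{BCV} proved uniform interpolation for the width $k$ fragment of UNFP. Benedikt, Bourhis, and Vanden Boom~\cite{BBV} did so for the width $k$ fragment of guarded negation fixed point logic GNFP when guards are retained, and D'Agostino and Lenzi~\cite{DL} for guarded fixed point logic. The idea of retaining guards goes back to Hoogland and Marx~\cite{HM}. Without a bound on the width, UNFP does not have uniform interpolation~\cite[Proposition~6.3]{BBV}. These results also do not decide conservative extensions, since a new consequence may need many more variables than the axioms.

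Our first main result answers Question~1 positively. For a finite set $\Gamma$ of predicates, let GNFP$[\Gamma]$ be GNFP with guards restricted to $\Gamma$ and equality, so that UNFP is GNFP$[\emptyset]$. We define \emph{constraint fixed point logic} CFP$[\Gamma]$, a $\mu$-calculus whose modalities state that certain constraint satisfaction problems are solvable. It contains GNFP$[\Gamma]$, is closed under Boolean operations, and has computable uniform interpolants for every signature that includes $\Gamma$ (Theorem~\ref{thm:ui}). Its satisfiability and finite satisfiability problems are decidable (Theorems~\ref{thm:sat} and~\ref{thm:fin}). For $\Gamma=\emptyset$, every predicate can be forgotten. Starting from UNFP, one may thus alternate negation and forgetting any number of times without losing decidability.

Our second main result is that conservative extensions are decidable in UNF and UNFP, and that they are decidable in GNF and GNFP if the extension uses no new predicate as a guard (Corollary~\ref{cor:ce}). In contrast, a small change to the reduction in~\cite{JLMSW} gives undecidability with one new binary guard. This answers Question~2. Cyclic patterns, high arities, unbounded width, and fixed points can all be present together as long as no guard is forgotten. We prove decidability only and claim no elementary upper bounds.

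The proofs combine parity games with structural Ramsey theory. Bodirsky, Kn\"auer, and Rudolph~\cite{BKR} showed that a class definable in guarded second-order logic whose complement is closed under homomorphisms is a finite union of constraint satisfaction problems with $\omega$-categorical templates. For our modalities we need, and construct, templates that are in addition computable and have extremely amenable groups. Symmetrizing solutions with such groups is a method of Bodirsky, Pinsker, and Tsankov~\cite{BPT}. Barsukov, Pinsker, and Rydval~\cite{BPR} used it to decide containment in guarded monotone SNP, extending a result of Feder and Vardi~\cite{FV}. Repeated forgetting requires more than a containment test: the homomorphic images of all counterexamples to a containment must again be described by a modality. This is Theorem~\ref{thm:image}, the main technical step.

\section{Preliminaries}\label{sec:prelim}

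A \emph{signature} is a finite set of predicates of positive arity, and $\sig(\vp)$ is the set of predicates in $\vp$. We admit equality, but no constants or function symbols. Structures are non-empty and substructures are induced. A \emph{$\Sigma$-homomorphism} is a homomorphism between $\Sigma$-reducts. Throughout, $\Gamma$ is a finite set of predicates, and all algorithms are uniform in $\Gamma$.

A \emph{guard} is an atom $x=x$ or an atom whose predicate is in $\Gamma$. The formulas of GNF$[\Gamma]$ are given by
\[
\vp ::= R\bar x \mid x=y \mid \vp\wedge\vp \mid \vp\vee\vp \mid \exists x\,\vp \mid \alpha\wedge\neg\vp,
\]
where $\alpha$ is a guard that contains the free variables of the negated formula. GNFP$[\Gamma]$ adds atoms $X\bar x$ for fixed point variables $X$, and least fixed points $[\mathbf{lfp}_{X,\bar x}\,\alpha\wedge\vp](\bar y)$. Here $\alpha$ is a guard with variables $\bar x$, the free first-order variables of $\vp$ are among $\bar x$, and $X$ occurs positively; see~\cite{BCS,BBV}. For $\Gamma=\emptyset$ we obtain UNF and UNFP. Allowing all predicates in guards gives GNF and GNFP. In each of these logics, sentences are closed under negation. GNF has the finite model property~\cite{BCS}.

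\begin{definition}
Let $F$ be a logic, $\vp_1,\vp_2$ $F$-sentences, and $\Sigma$ a signature.
\begin{enumerate}
\item $\vp_1$ \emph{$\Sigma$-entails $\vp_2$ in $F$} if $\vp_1$ implies every $F$-sentence over $\Sigma$ that $\vp_2$ implies.
\item $\vp_1\wedge\vp_2$ is a \emph{conservative extension of $\vp_1$ in $F$} if $\vp_1$ $\sig(\vp_1)$-entails $\vp_1\wedge\vp_2$ in $F$.
\item An $F$-sentence $\theta$ over $\Sigma$ is a \emph{uniform $\Sigma$-interpolant} of $\vp_2$ if $\vp_2\models\theta$, and $\theta\models\psi$ for all $F$-sentences $\psi$ with $\vp_2\models\psi$ and $\sig(\psi)\cap\sig(\vp_2)\subseteq\Sigma$.
\end{enumerate}
\end{definition}

\begin{example}\label{ex:one}
(1) A UNF-sentence with two variables can say that $P_1,P_2,P_3$ form a proper colouring of the graph $E$. For every finite graph that is not 3-colourable, it implies that this graph has no homomorphism to $E$. These consequences have unbounded width, and together they express 3-colourability.

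(2) The following pair is from~\cite{JLMSW}. Let $\vp_1=\forall x\exists y\,Rxy$ and $\vp_2=\exists x\,Bx\wedge\forall x(Bx\to\exists y(Ryx\wedge By))$. Every finite model of $\vp_1$ has a cycle and thus expands to a model of $\vp_2$. So the extension is conservative in UNF. It is not conservative in UNFP, which can state that there is an infinite backward path.
\end{example}

Some restriction on guards is unavoidable.

\begin{proposition}\label{prop:undec}
Conservative extensions are undecidable in GNF and in GNFP, even if $\vp_2$ uses only one predicate outside $\sig(\vp_1)$ as a guard, and this predicate is binary.
\end{proposition}
\begin{proof}
From a two-register machine, \cite[Section~3]{JLMSW} constructs sentences $\vp_1,\vp_2$ with the following properties. If the machine halts, then a GF$^2$-sentence witnesses non-conservativity. Otherwise, every model of $\vp_1$ expands to a model of $\vp_2$. The new ternary predicates of $\vp_2$ occur only as guards of positive existential quantifiers. Delete these atoms. Then replace each atom $Dxy$, with $D$ a new binary predicate, by $Gxy\wedge Dxy$, for one fresh predicate $G$. The $\sig(\vp_1)$-reducts of the models do not change, and all negations are now unary or guarded by~$G$.
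\end{proof}

From now on, every signature is assumed to contain $\Gamma$. A \emph{cell} of $\A$ is a pair $(\gamma,\bar a)$ with $\gamma\in\Gamma$ and $\bar a\in\gamma^\A$, or a pair $(\bullet,a)$ with $a\in A$, which we identify with $a$. The first component is the \emph{sort} of the cell, and $C(\A)$ is the set of all cells. We write $c[i]$ for the $i$-th entry of the tuple in $c$, or for the last entry if $i$ is too large. Homomorphisms map cells to cells of the same sort.

A relation ${\sim}\subseteq C(\A)\times C(\B)$ is a \emph{$\Sigma$-bisimulation} if the following hold whenever $a\sim b$:
\begin{enumerate}
\item for every finite substructure $\A_0$ of $\A$ that contains $a$, there is a $\Sigma$-homomorphism $h:\A_0\to\B$ with $h(a)=b$ and $c\sim h(c)$ for all $c\in C(\A_0)$;
\item the same with the roles of $\A,a$ and $\B,b$ exchanged.
\end{enumerate}
We write $(\A,a)\sim_\Sigma(\B,b)$ if some $\Sigma$-bisimulation relates $a$ and $b$. These are the bisimulations of~\cite{CS,BCS} with guards from $\Gamma$ and no bound on the width.

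We use two standard facts about parity games, in which the first player wins an infinite play if the largest priority seen infinitely often is even~\cite{EJ,Wal}. She has a positional strategy that wins from her entire winning region. Moreover, this region is a nested fixed point of the monotone operator that describes what she can enforce in one round.

\section{Constraint Fixed Point Logic}\label{sec:logic}

Example~\ref{ex:one} shows that we must be able to express colourability. When predicates are forgotten inside least fixed points, we also have to express that cells can be justified one after the other. We introduce a language for both. It has variables $c,d,\dots$ for cells and $X,Z,\dots$ for sets of cells. \emph{Constraints} are given by
\begin{align*}
\chi ::= {}& \top\mid\bot\mid\gamma(c)\mid X(c)\mid\neg X(c)\mid c[i]\neq d[j]\mid\neg R(c_1[i_1],\dots,c_n[i_n])\\
&\mid\chi\wedge\chi\mid\chi\vee\chi\mid\exists X\,\chi\mid\allo(c,Z)\,\chi,
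\end{align*}
where $\gamma(c)$ says that $c$ has sort $\gamma$, and $R\notin\Gamma$. A set variable $X$ is \emph{positive} in $\chi$ if it has no free occurrence of the form $\neg X(c)$. In $\allo(c,Z)\chi$, the variable $Z$ must be positive in $\chi$. This constraint holds in $\A$ if there is a linear order $<$ on $C(\A)$, not necessarily well-founded, such that
\[
\A\models\chi(c,\{d\mid d<c\})\quad\text{for all }c\in C(\A).
\]
We freely substitute constraints for positive set variables, and Boolean combinations of set atoms and sort tests for arbitrary ones. The three lemmas of this section are routine, and are proved in Appendix~\ref{app:logic}.

\begin{lemma}\label{lem:basic}
Let $\chi(\bar c,\bar X)$ be a constraint.
\begin{enumerate}
\item If $h:\A\to\B$ is a homomorphism and $\B\models\chi(h(\bar c),\bar X)$, then $\A\models\chi(\bar c,h^{-1}(\bar X))$.
\item $\chi(\bar c,\bar X)$ holds in $\A$ iff it holds in all finite substructures that contain $\bar c$, with $\bar X$ restricted to them.
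\end{enumerate}
\end{lemma}

For $U\subseteq C(\A)$, let $U^\circ$ consist of the cells in $U$ all of whose entries are in $U$. If $U^\circ\ne\emptyset$, let $\A|U$ be the structure whose set of cells is $U^\circ$ and whose relations outside $\Gamma$ are induced by~$\A$.

\begin{lemma}\label{lem:tools}
Over finite structures, the following hold effectively.
\begin{enumerate}
\item Constraints can express $\forall c\,\chi$, $\neg\gamma(c)$, $c\neq d$, $X(c[i])$, $\neg X(c[i])$, and negated $\Gamma$-atoms.
\item Constraints are closed under nested simultaneous least and greatest fixed points of positive set variables, with parameters.
\item For every $\chi(c,\bar X)$ there is a constraint $\chi^U$, in which $U$ occurs only negated, such that for $c\in U^\circ$ we have $\A\models\chi^U$ iff $\A|U\models\chi$.
\item Set variables in which a constraint is monotone can be made positive.
\end{enumerate}
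\end{lemma}

\begin{definition}
The formulas of CFP$[\Gamma]$ are given by
\[
\vp ::= V\mid\neg\vp\mid\vp\wedge\vp\mid\vp\vee\vp\mid\mu V.\vp\mid[\chi](\vp_1,\dots,\vp_n),
\]
where $n\geq0$, $\chi(c,X_1,\dots,X_n)$ is a constraint in which all $X_i$ are positive, and in $\mu V.\vp$ the variable $V$ occurs only under an even number of negations. A formula $\vp$ denotes a set $\vp^\A\subseteq C(\A)$. The formula $[\chi](\vp_1,\dots,\vp_n)$ denotes $\{a\mid\A\models\chi(a,\vp_1^\A,\dots,\vp_n^\A)\}$, and the other clauses are those of the $\mu$-calculus.
\end{definition}

We write $\A,a\models\vp$ for $a\in\vp^\A$. Satisfiability, consequence, and uniform interpolants refer to \emph{closed} formulas, those without free $V$, evaluated at a cell. Greatest and simultaneous fixed points are available as usual. A constraint $\chi(c,\bar X)$ is \emph{$k$-bounded} if it holds as soon as it holds in all substructures with at most $k$ elements that contain $c$.

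\begin{lemma}\label{lem:embed}
\begin{enumerate}
\item From a GNFP$[\Gamma]$-sentence one can compute a closed CFP$[\Gamma]$-formula over the same signature that holds at all cells of its models and at no cell of other structures. All constraints in this formula are $k$-bounded for all sufficiently large $k$.
\item Closed CFP$[\Gamma]$-formulas over $\Sigma$ are invariant under $\Sigma$-bisimulations.
\end{enumerate}
\end{lemma}

We identify GNFP$[\Gamma]$-sentences with their translations.

\section{Characterizations}\label{sec:char}

We characterize constraints by homomorphisms to highly symmetric structures. We then derive the two properties of constraints on which the main results rest. All proofs are in Appendix~\ref{app:char}.

A topological group is \emph{extremely amenable} if each of its continuous actions on a non-empty compact Hausdorff space has a fixed point. This property passes to open subgroups~\cite{BPT}. Permutation groups carry the topology of pointwise convergence, $G_{\bar m}$ is the pointwise stabilizer of $\bar m$, and $[m]$ is the $G$-orbit of $m$.

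By a \emph{partition} we mean a partition of the Cantor space into finitely many non-empty clopen sets. Kechris, Pestov, and Todor\v{c}evi\'c~\cite[Section~6]{KPT} showed that the antilexicographically ordered finite Boolean algebras have a Fra\"iss\'e limit, that it is the algebra of clopen sets with a linear order, and that its automorphism group $G_{\mathsf B}$ is extremely amenable. We list the parts of every partition in decreasing order. Then:
\begin{itemize}
\item[(B1)] when parts of a partition are merged, the new parts are listed in the order of their first constituents;
\item[(B2)] $G_{\mathsf B}$ preserves listings and is transitive on the partitions with any given number of parts.
\end{itemize}

\begin{definition}
A \emph{target} is a structure $\M$ with a group $G$ of automorphisms, built as follows. Every finite structure with the trivial group is a target. Given targets $(\M_i,G_i)$, $1\le i\le p$, fix a partition listed as $U_1,\dots,U_p$. The target $[\M_1,\dots,\M_p]$ consists of the locally constant functions $f$ on the Cantor space with $f(U_i)\subseteq M_i$, where a relation holds if it holds pointwise. Its group is generated by
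\begin{itemize}
\item the locally constant functions $g$ with $g(U_i)\subseteq G_i$, acting pointwise, and
\item the elements of $G_{\mathsf B}$ that fix every $U_i$, acting on the argument.
\end{itemize}
\end{definition}

For finite algebras, Ramsey properties of such ordered powers were studied in~\cite{MS}. A \emph{pattern} of arity $k$ is a repetition-free list of pairs $(i,o)$, with $o$ an orbit of $G_i$ on $M_i^k$, in which all indices $1,\dots,p$ occur and have their first occurrences in this order. A \emph{run} on a finite structure $\Y$ is a finite sequence of homomorphisms $h_t:\Y\to\M_{i_t}$ whose indices $i_t$ satisfy the same condition. It gives each cell $e$ a pattern, namely the list $(i_t,[h_t(e)])_t$ with only first occurrences kept.

\begin{lemma}\label{lem:target}
Let $(\M,G)$ be a target.
\begin{enumerate}
\item $G$ has finitely many orbits on each $M^k$. One can compute names for them, the atoms that hold on them, and the effect of permuting, repeating, and deleting coordinates.
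\item If $\M=[\M_1,\dots,\M_p]$, the orbits are named by the patterns. An assignment of patterns to the cells of a finite structure comes from a homomorphism to $\M$ iff it comes from a run.
\item $G_{\bar m}$ is extremely amenable for every finite tuple $\bar m$.
\end{enumerate}
\end{lemma}

Under an assignment to the free variables of a constraint, the \emph{colour} $\kappa(e)$ of a cell $e$ is the set of variables whose value is $e$ or contains $e$. We write $\kappa+v$ for $\kappa\cup\{v\}$. A \emph{template} $(\M,\lambda)$ consists of a target and a set $\lambda(\kappa)$ of orbits of cells for each colour $\kappa$. A structure with an assignment \emph{maps to} $(\M,\lambda)$ if it has a homomorphism $h$ to $\M$ with $[h(e)]\in\lambda(\kappa(e))$ for all cells $e$.

\begin{lemma}\label{lem:template}
From a constraint $\chi$ one can compute finitely many templates such that a finite structure with an assignment satisfies $\chi$ iff it maps to one of them. In each template, for all colours~$\kappa$,
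\begin{equation}\label{eq:mono}
\lambda(\kappa+c)\subseteq\lambda(\kappa)\subseteq\lambda(\kappa+X)
\end{equation}
whenever $c$ is a cell variable and $X$ is positive in $\chi$.
\end{lemma}

Conversely, constraints can describe homomorphisms to a target up to orbits of cells.

\begin{lemma}\label{lem:hom}
From a target $\M$ and an orbit $o$ of its cells one can compute a constraint $\Hom_{\M,o}(c,\bar X)$, with a positive variable $X_{o'}$ for each orbit $o'$ of cells, that holds in a finite structure $\Y$ iff there is a homomorphism $h:\Y\to\M$ with $[h(c)]=o$ and $e\in X_{[h(e)]}$ for all $e\in C(\Y)$.
\end{lemma}

The first of the two properties concerns finite structures that satisfy one constraint and violate another. It says that the absence of homomorphic images of such structures is again a constraint, even if predicates outside $\Gamma$ are forgotten.

\begin{theorem}\label{thm:image}
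Let $\Gamma\subseteq\Sigma\subseteq\sigma$, and let $\alpha(r,\bar L)$ and $\beta(r,\bar L)$ be constraints over $\sigma$, with $r$ a cell variable and $\bar L$ set variables. One can compute a constraint $\eta(c,\bar X)$ over $\Sigma$, with a positive variable $X_\kappa$ for each subset $\kappa$ of $\bar L$, such that the following are equivalent for all $\Sigma$-structures~$\A$:
\begin{enumerate}
\item $\A\not\models\eta(a,\bar X)$;
\item there are a finite $\sigma$-structure $\Y$, values for $r,\bar L$ with $\Y\models\beta$ and $\Y\not\models\alpha$, and a $\Sigma$-homomorphism $g:\Y\to\A$ with $g(r)=a$ and $g(e)\notin X_{\kappa(e)\setminus\{r\}}$ for all $e\in C(\Y)$.
\end{enumerate}
In particular, it is decidable whether $\beta\wedge\neg\alpha$ has a finite model.
\end{theorem}

Every candidate $\Y$ maps to the product of $\A$ with a template $\M$ for $\beta$, so it is enough to evaluate $\alpha$ in that product. By extreme amenability, the sets and orders quantified in $\alpha$ can be taken to be invariant. An invariant set is described by finitely many subsets of $C(\A)$. This is where $\Gamma\subseteq\Sigma$ is needed: cells of the product must project to cells of $\A$. An invariant order need not come from an order on finitely many copies of $C(\A)$. We show that it can nevertheless be replaced by least fixed points on $\A$, nested to a depth that does not depend on~$\A$.

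The second property is that modalities can be evaluated piece by piece. A \emph{system} consists of a set of \emph{nodes}, each with a sort, and a family of finite structures called \emph{blocks}. The cells of each block are identified with distinct nodes of the same sort, and every node lies in some block. In a system, a formula denotes a set of nodes. Here $[\chi](\bar\vp)$ holds at $n$ if $\chi(n,\bar X)$ holds in every block that contains $n$, with $X_i$ the set of its nodes that satisfy $\vp_i$. We use three kinds of systems.
\begin{itemize}
\item A structure $\A$ is a system with nodes $C(\A)$ and all finite substructures as blocks. By Lemma~\ref{lem:basic}, this does not change the semantics.
\item The system $\A^{\leq k}$ has only the substructures with at most $k$ elements as blocks. We always assume that $k$ is at least the length of all cells.
\item A \emph{block tree} is a system $\T$ whose incidence graph of nodes and blocks is a tree, rooted at a node. The structure $|\T|$ is the disjoint union of the blocks, in which cells that represent the same node are identified entry by entry. A node $n$ determines a cell $\hat n$ of $|\T|$, and every cell arises in this way.
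\end{itemize}

\begin{lemma}\label{lem:local}
From a closed formula $\vp$ one can compute a closed formula $\vp^*$ over the same signature such that
\begin{enumerate}
\item $\A,a\models\vp^*$ iff $\A,a\models\vp$, for all structures $\A$;
\item $\T,n\models\vp^*$ iff $|\T|,\hat n\models\vp$, for all block trees $\T$;
\item $\A^{\leq k},a\models\vp^*$ iff $\A,a\models\vp$, provided that all constraints in $\vp$ are $k$-bounded or that $\A=|\T|$ for a block tree whose blocks have at most $k$ elements.
\end{enumerate}
\end{lemma}

\section{Uniform Interpolation}\label{sec:ui}

As in~\cite{DH}, we obtain uniform interpolants by showing that bisimulation quantifiers are definable.

\begin{theorem}\label{thm:ui}
Let $\Gamma\subseteq\Sigma$. From a closed CFP$[\Gamma]$-formula $\vp$ one can compute a closed CFP$[\Gamma]$-formula $\theta$ over $\Sigma$ such that
\[
\A,a\models\theta\quad\text{iff}\quad\B,b\models\vp\ \text{ for some }(\B,b)\sim_\Sigma(\A,a).
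\]
The formula $\theta$ is a uniform $\Sigma$-interpolant of $\vp$ in CFP$[\Gamma]$.
\end{theorem}

The rest of this section contains the proof. Let $\sigma=\Sigma\cup\sig(\vp)$. We define a game on $\A$ in which a block tree for $\B$ is built one block at a time. To control plays that move up and down in this tree, we use summaries of finite plays in the style of Vardi~\cite{Vardi}.

\paragraph{The evaluation game.}
We present $\vp^*$ by a finite set of states $Q=Q_\Box\uplus Q_\Diamond$, an initial state $q_0\in Q_\Diamond$, priorities $\Omega:Q\to\{1,\dots,d\}$, and constraints $\chi_q(c,(X_{q'})_{q'\in Q})$ with positive set variables. We regard an assignment to these variables in a block $\Y$ as a set $X\subseteq C(\Y)\times Q$, with complement $\overline X$. Such a set is a \emph{move for $(n,q)$ in $\Y$} if
\[
q\in Q_\Box\text{ and }\Y\models\chi_q(n,X),\qquad\text{or}\qquad q\in Q_\Diamond\text{ and }\Y\not\models\chi_q(n,\overline X).
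\]
Supersets of moves are moves. At position $(n,q)$ of the \emph{evaluation game} on a system, a block containing $n$ is chosen, by Adam if $q\in Q_\Box$ and by Eve otherwise. Eve then chooses a move in it, and Adam chooses the next position from that move. This step has priority $\Omega(q)$. A player who cannot choose loses.

We arrange that $\vp^*$ holds at $n$ iff Eve wins from $(n,q_0)$. This is the usual game for a $\mu$-calculus with monotone modalities~\cite{CKP}. The states are the subformulas of the negation normal form. Conjunction, disjunction, and unfolding are $\Box$-states with constraints $X_1(c)\wedge X_2(c)$, $X_1(c)\vee X_2(c)$, and $X_1(c)$, and $q_0$ is an extra $\Diamond$-state with constraint $X_1(c)$.

\paragraph{Labellings.}
A \emph{summary} is a subset of $Q\times\{0,\dots,d\}\times Q$. A sequence $D_1,D_2,\dots$ of summaries is \emph{good} if $\limsup_i p_i$ is even whenever $(s_{i-1},p_i,s_i)\in D_i$ for all $i\ge1$. A \emph{type} is a pair $(W,S)$, with $W\subseteq Q$ and $S$ a summary that contains $(q,0,q)$ for all $q\in W$. It is \emph{initial} if $q_0\in W$.

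Let $\Y$ be a finite $\sigma$-structure with a distinguished cell $r$, its root. A \emph{labelling} gives every cell $e$ a type $(W_e,S_e)$ and a summary $D_e$, with $D_r=S_r$. Informally, Eve claims to win from $e$ in the states $W_e$, while $S_e$ accounts for plays from $e$ back to $e$ and $D_e$ for plays from $r$ to $e$.

The \emph{local game} of the labelling has the positions $(e,q)$ with $q\in W_e$. At such a position, Adam may take a \emph{loop}, that is, step to $(e,q')$ with priority $p$ for some $(q,p,q')\in S_e$. If $q\in Q_\Box$, he may instead ask Eve for a move for $(e,q)$ in $\Y$ and step to one of its members with priority $\Omega(q)$. A step from $(e,q)$ to $(e',q')$ with priority $p$ is an immediate loss for Eve unless
\begin{equation}\label{eq:step}
q'\in W_{e'}\quad\text{and}\quad(s,\max(p_0,p),q')\in D_{e'}\text{ for all }(s,p_0,q)\in D_e.
\end{equation}
The labelling is \emph{sound} if Eve wins from every position. It \emph{fulfils} $q\in Q_\Diamond$ if
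\begin{equation}\label{eq:fulfil}
\{(e,q')\mid q'\in W_e\text{ and }(q,\Omega(q),q')\in D_e\}
\end{equation}
is a move for $(r,q)$ in $\Y$.

Represent labellings by set variables $\bar L$, one for each label. The one-round operator of the local game is given by positive constraints, because Eve may always play the set of all acceptable next positions. By Lemma~\ref{lem:tools}, there is thus a constraint $\beta_t(r,\bar L)$ saying that $\bar L$ is a sound labelling whose root has type $t$. Substitution into $\chi_q$ yields a constraint $\alpha_q(r,\bar L)$ saying that the labelling does \emph{not} fulfil $q$.

\paragraph{The lifting game.}
This game is played by Spoiler and Duplicator on a $\Sigma$-structure $\A$. Its positions are pairs $(a,t)$ of a cell and a type $t=(W,S)$. Spoiler issues one of two challenges.
\begin{itemize}
\item[(C)] He chooses a finite substructure $\Y$ of $\A$ that contains $a$. We take $a$ as its root, interpret $\sigma\setminus\Sigma$ by empty relations, and let $g$ be the inclusion. Duplicator chooses a sound labelling of $\Y$ with root type $t$.
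\item[(W)] He chooses $q\in W\cap Q_\Diamond$. Duplicator chooses a finite $\sigma$-structure $\Y$ with root $r$, a sound labelling with root type $t$ that fulfils $q$, and a $\Sigma$-homomorphism $g:\Y\to\A$ with $g(r)=a$.
\end{itemize}
Spoiler then chooses $e\in C(\Y)$. The summary $D_e$ is recorded, and the next position is $(g(e),(W_e,S_e))$. Duplicator wins if she can always respond and the recorded sequence, if infinite, is good.

\begin{lemma}\label{lem:complete}
If $(\A,a)\sim_\Sigma(\B,b)$ and $\B,b\models\vp$, then Duplicator wins from $(a,t)$ for some initial type $t$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:local}(1), Eve wins the evaluation game on $\B$ from $(b,q_0)$. Fix a positional strategy $\tau$ that wins from her whole winning region. Let $W(c)$ be the set of $q$ such that $(c,q)$ is in this region. Let $\Delta(c,c')$ contain $(q,p,q')$ if $q\in W(c)$ and some finite $\tau$-play leads from $(c,q)$ to $(c',q')$ with largest priority $p$, where $p=0$ for the empty play. Put $t(c)=(W(c),\Delta(c,c))$.

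A homomorphism $h:\Y\to\B$ from a finite structure with root $r$ induces the labelling that gives $e$ the type $t(h(e))$ and the summary $\Delta(h(r),h(e))$. This labelling is sound. When asked for a move at $(e,q)$, Eve takes the answer of $\tau$ at $(h(e),q)$ for the block induced by the image of $h$, and plays its preimage. This is a move by Lemma~\ref{lem:basic}. Every step of the local game then corresponds to a finite $\tau$-play with the same largest priority, which gives~\eqref{eq:step}. An infinite play either has priority $0$ from some point on or corresponds to an infinite $\tau$-play.

Duplicator maintains a cell $b'$ of $\B$ such that the position is $(a',t(b'))$ with $a'\sim b'$. On a challenge (C), the bisimulation provides $h:\Y\to\B$, and she plays the induced labelling. On a challenge (W), she takes the block $\Y$ that $\tau$ chooses at $(b',q)$, with root $b'$ and the labelling induced by the inclusion $h$. It fulfils $q$, since~\eqref{eq:fulfil} contains the move of $\tau$. The bisimulation provides $g$. In both cases, the next cell $b'$ is $h(e)$. The recorded sequence has the form $\Delta(b_0,b_1),\Delta(b_1,b_2),\dots$, and it is good because $\tau$ is winning.
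\end{proof}

\begin{lemma}\label{lem:sound}
If Duplicator wins from $(a,t)$ with $t$ initial, then there are $\B,b$ with $\B,b\models\vp$ and a $\Sigma$-homomorphism $\pi:\B\to\A$ with $\pi(b)=a$ that has the following property. For every $c\in C(\B)$ and every finite substructure $\A_0$ of $\A$ containing $\pi(c)$, there is a $\Sigma$-homomorphism $s:\A_0\to\B$ with $s(\pi(c))=c$ and $\pi\circ s=\mathrm{id}$.
\end{lemma}
\begin{proof}
Unfold a winning strategy into a block tree $\T$. Each node is associated with a finite play, and the root with the empty play. For every challenge at the end of its play, a node gets a fresh copy of Duplicator's response $\Y$ as a child block and is identified with the root of $\Y$. Each other cell $e$ of $\Y$ is a new node, associated with the play in which Spoiler chooses $e$. A node $n$ has the same type $(W_n,S_n)$ in all its blocks.

Let $\B=|\T|$, and let $b$ be the cell of the root. The maps $g$ combine to $\pi$, and the responses to (C) provide the maps $s$. By Lemma~\ref{lem:local}(2), it remains to show that Eve wins the evaluation game on $\T$ from the root in state $q_0$.

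When Adam chooses a block, Eve follows a fixed positional winning strategy for its local game. At $(n,q)$ with $q\in Q_\Diamond$, she chooses the child block created for $q$ and the move~\eqref{eq:fulfil}. Every position $(n,q)$ that is reached then has $q\in W_n$.

An \emph{excursion} from $n$ into a child block $\Y$ of $n$ is a finite segment of a play that starts at $n$ with a step in $\Y$ and does not return to $n$ except possibly at its end.

\smallskip\noindent\emph{Claim.} If an excursion from $(n,q)$ into $\Y$ has largest priority $p$ and ends at $(e,q')$ with $e\in C(\Y)$, then $(q,p,q')\in D_e$. In particular, if $e=n$, then $(q,p,q')\in S_n$.

\smallskip
We use induction on the length. The claim holds after the first step: by~\eqref{eq:fulfil} if $q\in Q_\Diamond$, and by~\eqref{eq:step} and $(q,0,q)\in S_n$ otherwise. The remainder consists of steps in $\Y$ from $\Box$-states, and of shorter excursions that start at non-root nodes of $\Y$ and return to them. By induction, the latter are loops. So the remainder is a play of the local game in which Eve follows her strategy, and the claim follows from~\eqref{eq:step}.

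Now consider an infinite play. Suppose first that some node is visited infinitely often, and let $n$ be such a node of least depth. If $n$ is the root, then the play is a sequence of loops at $n$, and hence a play of the local game of any block at $n$. Otherwise, let $\Y$ be the parent block of $n$. The root of $\Y$ is visited only finitely often, so a suffix of the play consists of steps in $\Y$ from $\Box$-states and of loops at nodes of $\Y$. In both cases Eve wins by soundness.

Suppose next that every node is visited finitely often. Let $n_0$ be the root. After its last visit to $n_i$, the play enters a child block of $n_i$; let $n_{i+1}$ be the node of this block that is visited last. The segment between the last visits to $n_i$ and to $n_{i+1}$ is an excursion, and is thus recorded in $D_{n_{i+1}}$. The branch $n_0,n_1,\dots$ is a play won by Duplicator, so these summaries form a good sequence. Hence Eve wins.
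\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ui}]
In Lemma~\ref{lem:sound}, the graph of $\pi$ is a $\Sigma$-bisimulation. By the two lemmas, $\theta$ must therefore say that Duplicator wins from $(a,t)$ for some initial $t$.

The sequences that are not good are accepted by a nondeterministic B\"uchi automaton. So we can compute a deterministic parity automaton, with transition function $\delta$, that accepts the good ones~\cite{McN}. Adding its state $z$ to the positions turns the lifting game into a parity game. Represent a set of positions by sets of cells $V_{t,z}$. Given $z$, put $X_\ell=V_{t',\delta(z,D)}$ for each label $\ell=(t',D)$. From $(a,t,z)$, Duplicator can force the next position into this set iff $a$ satisfies
\[
[\zeta_t](\bar X)\ \wedge\bigwedge_{q\in W\cap Q_\Diamond}\neg[\eta_{t,q}](\neg\bar X),\qquad\text{where }t=(W,S).
\]
Here $\eta_{t,q}$ comes from Theorem~\ref{thm:image} applied to $\alpha_q$ and $\beta_t$; its arguments for colours that are not labels are irrelevant. The constraint $\zeta_t(c,\bar X)$ is
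\[
\exists\bar L\,\Big(\beta_t(c,\bar L)\wedge\forall e\bigwedge_\ell\big(\neg L_\ell(e)\vee X_\ell(e)\big)\Big),
\]
with negated atoms over $\sigma\setminus\Sigma$ replaced by $\top$. The one-round operator is thus a CFP$[\Gamma]$-formula over $\Sigma$ that is positive in the $V_{t,z}$. The winning region is a nested fixed point of it, which gives $\theta$.

Clearly $\vp\models\theta$. Let $\vp\models\psi$ with $\sig(\psi)\cap\sig(\vp)\subseteq\Sigma$, and let $\A,a\models\theta$, where $\A$ is a structure for $\Sigma'=\Sigma\cup\sig(\psi)$. Take $\B,b,\pi$ from Lemma~\ref{lem:sound}, and interpret each predicate in $\Sigma'\setminus\Sigma$ by its preimage under $\pi$. This adds no cells, and makes $\pi$ and all maps $s$ into $\Sigma'$-homomorphisms. So $(\A,a)\sim_{\Sigma'}(\B,b)$. Since $\B,b\models\psi$, Lemma~\ref{lem:embed} gives $\A,a\models\psi$.
\end{proof}

\section{Decidability}\label{sec:dec}

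We first decide satisfiability and finite satisfiability, and then reduce $\Sigma$-entailment to these problems.

\begin{theorem}\label{thm:sat}
Satisfiability in CFP$[\Gamma]$ is decidable. Every satisfiable formula has a model $|\T|$, where $\T$ is a block tree with blocks of bounded size.
\end{theorem}
\begin{proof}
Let $\A$ be the one-element $\Gamma$-structure in which all relations are full, and consider the lifting game on $\A$ with challenges (W) only. If $\vp$ is satisfiable, then the proof of Lemma~\ref{lem:complete} shows that Duplicator wins from some $(a,t)$ with $t$ initial, since the maps $g$ exist trivially. Conversely, if she wins, then the proof of Lemma~\ref{lem:sound} builds a model $|\T|$; the root lies in a block because $q_0\in Q_\Diamond$. Her winning region is defined by a computable formula, which we evaluate in the finite structure $\A$. The parity game has finitely many positions $(a,t,z)$ and challenges, so a positional strategy uses only finitely many different blocks.
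\end{proof}

For GNFP, finite satisfiability is decidable by a reduction to the theorem of B\'ar\'any and Boja\'nczyk~\cite{BB,BCS}. The following argument does not use that theorem.

\begin{theorem}\label{thm:fin}
Finite satisfiability in CFP$[\Gamma]$ is decidable.
\end{theorem}
\begin{proof}
Present $\vp$ by an evaluation game as in Section~\ref{sec:ui}. By Lemma~\ref{lem:basic}, we may regard a finite structure $\Y$ as a system with the single block $\Y$. We record Eve's moves at $\Diamond$-states in the structure. For each pair of states and each pair of sorts, add a fresh predicate outside $\Gamma$ that takes the entries of two cells of these sorts as arguments. Together, these predicates define a relation $E$ between positions, and its complement is a constraint.

Let $\bar L=(L_q)_{q\in Q}$ represent a set of positions. The constraint $\beta(r,\bar L)$ says that $r\in L_{q_0}$ and that Eve wins the following variant of the game from all positions in $\bar L$. She loses if the play leaves $\bar L$, and at a $\Diamond$-state she plays the set of $E$-successors, whether or not it is a move. This is expressible by Lemma~\ref{lem:tools}.

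For $q\in Q_\Diamond$, substituting the complement of $E$ into $\chi_q$ gives a constraint $\xi_q(c)$ saying that the $E$-successors of $(c,q)$ do not form a move. Let $\alpha(r,\bar L)$ say that $r$ is in the least fixed point of
\[
Z\ \mapsto\ \Big\{c\ \Big|\ \bigvee_i Z(c[i])\ \vee\bigvee_{q\in Q_\Diamond}\big(L_q(c)\wedge\xi_q^{U}(c)\big)\Big\},\qquad U=C(\Y)\setminus Z.
\]
As $U$ occurs only negated, $Z$ is positive.

If $\vp$ has a finite model, interpret $\bar L$ by Eve's winning region and $E$ by a positional winning strategy. Then $\beta$ holds and the fixed point is empty. Conversely, let $\Y$ be a finite model of $\beta\wedge\neg\alpha$, and let $U$ be the complement of the fixed point. Then $r\in U=U^\circ$. In $\Y|U$, the $E$-successors of every $\Diamond$-position in $\bar L$ form a move, and $\beta$ holds by Lemma~\ref{lem:basic}(1). Hence $\Y|U,r\models\vp$. It remains to apply Theorem~\ref{thm:image}.
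\end{proof}

The next theorem explains Example~\ref{ex:one}(2). Consequences with fixed points test the interpolant in all models, while first-order consequences test it in finite models.

\begin{theorem}\label{thm:entail}
Let $\vp_1,\vp_2$ be GNFP$[\Gamma]$-sentences, let $\Gamma\subseteq\Sigma$, and let $\theta$ be the formula given by Theorem~\ref{thm:ui} for $\vp_2$ and $\Sigma$.
\begin{enumerate}
\item $\vp_1$ $\Sigma$-entails $\vp_2$ in GNFP$[\Gamma]$ iff $\vp_1\wedge\neg\theta$ has no model.
\item If $\vp_1,\vp_2$ are in GNF$[\Gamma]$, then $\vp_1$ $\Sigma$-entails $\vp_2$ in GNF$[\Gamma]$ iff $\vp_1\wedge\neg\theta$ has no finite model.
\end{enumerate}
Hence $\Sigma$-entailment is decidable in both logics for $\Sigma\supseteq\Gamma$.
\end{theorem}
\begin{proof}
If $\psi$ is a consequence of $\vp_2$ over $\Sigma$, then $\theta\models\psi$, so every model of $\vp_1\wedge\neg\psi$ satisfies $\vp_1\wedge\neg\theta$. With the finite model property of GNF, this proves both ``if'' directions.

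\smallskip
\emph{``Only if'' in Point~1.} Suppose that $\vp_1\wedge\neg\theta$ is satisfiable. By Theorem~\ref{thm:sat}, it has a model $\A=|\T|$ whose blocks have at most $k$ elements. Increase $k$ so that all constraints in $\vp_2$ are $k$-bounded.

There is a GNFP$[\Gamma]$-sentence $\psi$ over $\Sigma$ that holds in a structure $\B$ iff $\theta^*$ holds at all nodes of $\B^{\leq k}$. To see this, represent a set of cells by one guarded relation for each sort. Negations and fixed points are then guarded. By Lemma~\ref{lem:basic}(1), $[\chi](\bar\vp)$ fails at a node $b$ of $\B^{\leq k}$ iff there are a $\Sigma$-structure $\Y$ with at most $k$ elements, values with $\Y\not\models\chi(r,\bar X)$, and a $\Sigma$-homomorphism $\Y\to\B$ that maps $r$ to $b$ and every cell outside $X_i$ to a node violating $\vp_i$. This is a finite disjunction of conjunctive queries with guarded negations.

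By Lemma~\ref{lem:local}(3), $\A\not\models\psi$, so $\vp_1\not\models\psi$. We show that $\vp_2\models\psi$. Let $\B\models\vp_2$ and $b\in C(\B)$. Unravel $\B^{\leq k}$ from $b$ into a block tree $\T'$, by giving every copy of a node a fresh child copy of every block that contains this node. A copy of a node lies in copies of exactly the blocks that contain the original, so both satisfy the same closed formulas. By Lemma~\ref{lem:local}(3), $\vp_2^*$ holds at $b$ in $\B^{\leq k}$, and hence at the root $n$ of $\T'$. By Lemma~\ref{lem:local}(2), $|\T'|,\hat n$ satisfies $\vp_2$ and therefore $\theta$. So $\theta^*$ holds at $n$, and hence at $b$ in $\B^{\leq k}$.

\smallskip
\emph{``Only if'' in Point~2.} Assume $\Sigma$-entailment, and let $\A$ be a finite model of $\vp_1$. Every GNF$[\Gamma]$-sentence over $\Sigma$ that is true in $\A$ is consistent with $\vp_2$. By compactness, $\vp_2$ has an $\omega$-saturated model $\B$ that satisfies the same such sentences as $\A$. Being finite, $\A$ is $\omega$-saturated too. Relate two cells of the same sort if their tuples satisfy the same GNF$[\Gamma]$-formulas over $\Sigma$.

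Let $a\sim b$, and let $\A_0$ be a finite substructure containing $a$. Take a variable for each element of $\A_0$, and collect the $\Sigma$-atoms true in $\A_0$ and the formulas true of its cells in $\A$. Any finite conjunction of these, existentially quantified outside $a$, is a GNF$[\Gamma]$-formula true of $a$ and hence of $b$. Saturation gives a $\Sigma$-homomorphism $h:\A_0\to\B$ with $h(a)=b$ that preserves the formulas true of each cell. Since negation is available on cells, $c\sim h(c)$ for all $c$. The other direction is symmetric, and the same argument without $a$ and $b$ shows that every cell of $\A$ is related to a cell of $\B$. So $\theta$ holds at all cells of $\A$.
\end{proof}

\begin{corollary}\label{cor:ce}
Conservative extensions are decidable in UNF and in UNFP. They are decidable in GNF and in GNFP for pairs $\vp_1,\vp_2$ such that every predicate used as a guard in $\vp_2$ occurs in $\vp_1$.
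\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:entail} to $\vp_1$ and $\vp_1\wedge\vp_2$ with $\Sigma=\sig(\vp_1)$. Take $\Gamma=\emptyset$ for the first statement and $\Gamma=\Sigma$ for the second. In the latter case, every GNFP-sentence over $\Sigma$ belongs to GNFP$[\Gamma]$, and likewise for GNF.
\end{proof}

\section{Conclusion}

We have shown that UNFP, unlike the guarded and the two-variable fragment, has a decidable extension with effective uniform interpolation, and that the same is true of GNFP if the guards are fixed and retained. Decidability of conservative extensions therefore does not require models that are trees. What our proofs use is that models can be glued from finite blocks, of any size, along tuples that remain guarded after forgetting.

Several questions remain. We have not determined the complexity of the problems decided here. We do not know whether CFP$[\emptyset]$ is a least Boolean-closed extension of UNFP with uniform interpolation. Finally, Corollary~\ref{cor:ce} is incomparable with the decidability result for GF$^2$ in~\cite{JLMSW}, which admits new binary guards. By Proposition~\ref{prop:undec}, a common generalization would have to limit how such guards interact with conjunctive queries.

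\appendix

\section{Proofs for Section~\ref{sec:logic}}\label{app:logic}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Both points are proved by induction on $\chi$. In Point~1, only $\allo$ needs an argument. Pull back the order along $h$, ordering each fibre arbitrarily. The set of cells below $c$ contains the preimage of the set of cells below $h(c)$, and $Z$ is positive.

In Point~2, ``only if'' follows from Point~1. For ``if'', disjunction is handled by the directedness of the family of finite substructures. For $\exists X\chi$, each finite substructure $\A_0$ determines the set of all $X\subseteq C(\A)$ whose restriction is a witness in $\A_0$. This set is non-empty, is closed in $2^{C(\A)}$, and shrinks as $\A_0$ grows. By compactness, some $X$ lies in all these sets, and it is a witness by induction. For $\allo$, argue in the same way in the compact space of linear orders on $C(\A)$.
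\end{proof}

The proof also shows that the witnesses for $\exists X\chi$ and for $\allo(c,Z)\chi$ form closed subsets of $2^{C(\A)}$ and $2^{C(\A)\times C(\A)}$.

\begin{proof}[Proof of Lemma~\ref{lem:tools}]
(1) $\forall c\,\chi$ is $\allo(c,Z)\chi$ with $Z$ unused. There are finitely many sorts, which gives $\neg\gamma(c)$ and $c\ne d$. We write $X(c[i])$ as $\forall e(\neg{\bullet}(e)\vee e[1]\neq c[i]\vee X(e))$, and similarly for $\neg X$. A $\Gamma$-atom is false iff every cell of its sort differs from it in some entry.

(2) A cell $d$ is in the greatest, respectively least, fixed point of $Z\mapsto\{c\mid\chi(c,Z)\}$ iff
\[
\exists Y\big(Y(d)\wedge\forall c\,(\neg Y(c)\vee\chi(c,Y))\big),\qquad
\exists Y\big(Y(d)\wedge\allo(c,Z)(\neg Y(c)\vee\chi(c,Z\cap Y))\big).
\]
For the second formula, take as $Y$ the least fixed point, ordered by stages. Conversely, induction along the finite order shows that any witness $Y$ is contained in the least fixed point. Other positive variables remain positive, so fixed points can be nested. Simultaneous fixed points reduce to nested ones by Beki\v{c}'s principle.

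(3) Replace each subformula $\allo(d,Z)\chi'$ by $\allo(d,Z)(d\notin U^\circ\vee\chi')$.

(4) Use $\exists X'(\chi(X')\wedge\forall c(\neg X'(c)\vee X(c)))$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:embed}]
(1) For each subformula $\vp(x_1,\dots,x_n)$, sort $\gamma$, and tuple $\bar\imath$ of positions in cells of that sort, we construct a formula $\vp_{\gamma,\bar\imath}$ that defines the cells $c$ of sort $\gamma$ with $\vp(c[i_1],\dots,c[i_n])$. A fixed point variable is represented in the same way, by variables $V_{\gamma,\bar\imath}$. A guarded negation becomes a Boolean combination, and a fixed point becomes a simultaneous fixed point.

Any other subformula is built by $\wedge,\vee,\exists$ from ordinary atoms, fixed point atoms, guarded negations, and fixed points. A formula $\psi$ of the last three kinds holds only of tuples that lie within a cell. So $\psi(\bar x)$ says that, for some $\gamma$ and $\bar\imath$, there is a cell in $\psi_{\gamma,\bar\imath}$ with entries $\bar x$ at positions $\bar\imath$. The negation of the whole subformula is therefore expressed by a constraint $\chi$ whose only quantifiers are of the form $\forall d$, and whose positive variables stand for the complements of the $\psi_{\gamma,\bar\imath}$. The translation is $\neg[\chi](\neg\bar\psi)$, where $\chi$ includes the disjunct $\neg\gamma(c)$. A violation of $\chi$ involves boundedly many cells, so $\chi$ is $k$-bounded for large $k$. For a sentence, take the disjunction over all sorts.

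(2) Fix a bisimulation, and call $X\subseteq C(\A)$ and $X'\subseteq C(\B)$ compatible if related cells agree on them. Boolean operations and arbitrary unions preserve compatibility. So do modalities, by Lemma~\ref{lem:basic}. The claim follows by induction on formulas and on the stages of fixed points.
\end{proof}

\section{Proofs for Section~\ref{sec:char}}\label{app:char}

\begin{proof}[Proof of Lemma~\ref{lem:target}]
We use induction on the target. The finite case is trivial, so let $\M=[\M_1,\dots,\M_p]$.

For a tuple $\bar f$ in $\M$, the non-empty sets of the form $\{x\in U_i\mid\bar f(x)\in o\}$ are a partition. By (B1), listing it gives a pattern, and this pattern is invariant under $G$. If two tuples have the same pattern, then by (B2) an element of $G_{\mathsf B}$ takes one partition to the other. It fixes every $U_i$. After applying it, the tuples are pointwise in the same orbit, so a locally constant $g$ maps one to the other.

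Given a homomorphism from a finite structure $\Y$ to $\M$, choose a partition that refines $U_1,\dots,U_p$ and on whose parts all images are constant. Listing the parts gives a run, which has the same patterns by (B1). Conversely, given a run $h_1,\dots,h_n$, there is a partition listed as $P_1,\dots,P_n$ with $P_t\subseteq U_{i_t}$. Indeed, take any partition with $n$ parts, merge the parts with equal index $i_t$, and move the result to $U_1,\dots,U_p$ by (B1) and (B2). Now map $y$ to the function with value $h_t(y)$ on $P_t$. The same construction shows that every pattern occurs. Coordinate operations act on a pattern entry by entry, followed by deletion of repetitions, and an atom holds iff it holds in all entries. This proves Points~1 and~2.

For Point~3, it suffices to treat $G$, since $G_{\bar m}$ is open. Let $G$ act continuously on a non-empty compact Hausdorff space. For each partition that refines $U_1,\dots,U_p$, the functions $g$ that are constant on its parts form a continuous image of a finite product of the groups $G_i$. Such a product is extremely amenable, so this subgroup has a non-empty closed set of fixed points. The subgroups are directed, so by compactness all locally constant $g$ have a non-empty closed set of common fixed points. The stabilizer of $U_1,\dots,U_p$ in $G_{\mathsf B}$ is extremely amenable, maps continuously to $G$, and normalizes the group of all locally constant $g$. It therefore acts on that set and fixes a point in it.
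\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:template}]
We use induction on $\chi$, with $\lambda$ ignoring variables that are not free. Property~\eqref{eq:mono} is immediate in the atomic cases. It is preserved in the other cases, because the new sets $\lambda(\kappa)$ depend monotonically on the old ones.

For $\bot$, take no template. For $\top$, $\gamma(c)$, $X(c)$, and $\neg X(c)$, take the one-element structure with full relations, and exclude the offending combinations of colour and sort. For $c[i]\neq d[j]$, take $\{0,1\}$ with full relations, and let $\lambda(\kappa)$ contain the cells $m$ with $m[i]=0$ if $c\in\kappa$ and $m[j]=1$ if $d\in\kappa$.

For $\neg R(c_1[i_1],\dots,c_n[i_n])$, the elements are the subsets of $\{1,\dots,n\}$. The atom $R(s_1,\dots,s_n)$ holds unless $j\in s_j$ for all $j$, and all other relations are full. The set $\lambda(\kappa)$ contains the cells $m$ with $j\in m[i_j]$ whenever $c_j\in\kappa$. If the constraint holds, then $y\mapsto\{j\mid c_j[i_j]=y\}$ is a suitable homomorphism. If it fails, there is none.

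For disjunction, take the union of the sets of templates. For $\exists X$, replace $\lambda(\kappa)$ by $\lambda(\kappa)\cup\lambda(\kappa+X)$. For conjunction, combine each pair $(\M_1,\lambda_1),(\M_2,\lambda_2)$ into $([\M_1,\M_2],\lambda)$, where $\lambda(\kappa)$ contains the patterns all of whose entries $(i,o)$ have $o\in\lambda_i(\kappa)$. This is correct by Lemma~\ref{lem:target}(2).

It remains to treat $\allo(c,Z)\chi$. For each non-empty repetition-free list $(\M_i,\lambda_i)_{i\leq p}$ of templates for $\chi$, put $\lambda(\kappa)=\{(i,o)\mid o\in\lambda_i(\kappa)\}$. Form the template $([\M_1,\dots,\M_p],\lambda')$, where $\lambda'(\kappa)$ contains the patterns $(s_1,\dots,s_l)$ such that, for some $j$,
\begin{equation}\label{eq:pattern}
s_1,\dots,s_{j-1}\in\lambda(\kappa),\qquad s_j\in\lambda(\kappa+c),\qquad s_{j+1},\dots,s_l\in\lambda(\kappa+Z).
\end{equation}

Suppose that the order $e_1<\dots<e_n$ is a witness in $\Y$. Let $h_t$ map $\Y$, with $c=e_t$ and $Z=\{e_1,\dots,e_{t-1}\}$, to a template for $\chi$. This is a run for the list of templates in order of first use. If $e_t$ has colour $\kappa$, then its entry is in $\lambda(\kappa)$ before time $t$, in $\lambda(\kappa+c)$ at time $t$, and in $\lambda(\kappa+Z)$ afterwards. By~\eqref{eq:mono}, its pattern satisfies~\eqref{eq:pattern}, with $s_j$ the entry at time~$t$.

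Conversely, take a run in which all patterns satisfy~\eqref{eq:pattern}. For each cell $e$, fix a suitable $j$, and let $t(e)$ be the first time at which the entry $s_j$ appears for $e$. Order the cells by $t(e)$, breaking ties arbitrarily. At time $t(e)$, the entry of $e$ is in $\lambda(\kappa(e)+c)$. By~\eqref{eq:mono}, the entry of each $e'<e$ is in $\lambda(\kappa(e')+Z)$. The entry of each $e'>e$ is in $\lambda(\kappa(e'))$, since $t(e)\leq t(e')$. Hence $\Y\models\chi(e,\{e'\mid e'<e\})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hom}]
It suffices to express the condition without $[h(c)]=o$, since we can then replace $X_{o'}(e)$ by $X_{o'}(e)\wedge e\neq c$ for all $o'\neq o$. We use induction on $\M$. If $\M$ is finite, guess the images of the elements by set quantifiers and check them universally.

Let $\M=[\M_1,\dots,\M_p]$. Guess for every cell $e$ a pattern $s^e=(s^e_1,s^e_2,\dots)$ that names an orbit of cells of the same sort, with $e\in X_{s^e}$. A \emph{task} is a pair $(e,j)$ with $j\leq|s^e|$. A set $Z$ of tasks \emph{enables} $(e,j)$ if there are an index $i$ and a homomorphism $h:\Y\to\M_i$ such that
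\begin{itemize}
\item $(i,[h(e)])=s^e_j$, and
\item for every cell $e'$, there is a $j'$ with $(i,[h(e')])=s^{e'}_{j'}$ and $(e',1),\dots,(e',j'-1)\in Z$.
\end{itemize}
By induction, this is a constraint in which $Z$, viewed as a tuple of set variables, is positive. We require that all tasks belong to the least fixed point of enabling.

If a run has the guessed patterns, then each task $(e,j)$ is enabled by the tasks whose entries appear strictly before $s^e_j$ first appears for $e$. So the requirement holds. Conversely, list the tasks by stages, and take an enabling homomorphism for each. In this sequence, the entries of $e$ are exactly those of $s^e$, and each $s^e_j$ appears only after $s^e_1,\dots,s^e_{j-1}$. So it is a run with the guessed patterns. Now apply Lemma~\ref{lem:target}(2).
\end{proof}

We turn to Theorem~\ref{thm:image}. Let $\Gamma\subseteq\Sigma\subseteq\sigma$, and let $(\M,G)$ be a target over $\sigma$. For a $\Sigma$-structure $\A$, let $\A\otimes\M$ be the product of $\M$ with the expansion of $\A$ by full relations for $\sigma\setminus\Sigma$. Its cells are the pairs $(c,m)\in C(\A)\times C(\M)$ of equal sort, and $G$ acts on it through the second component. A $G_{\bar m}$-invariant set $X$ of cells has a \emph{code}, which consists of the sets $X_o=\{c\mid(c,m)\in X\text{ for }m\in o\}$, one for each orbit $o$ of $G_{\bar m}$ on $C(\M)$. The orbits of $G_{\bar m}$ on tuples correspond to $G$-orbits of extensions of $\bar m$, so they are finite in number and computable.

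The analysis of invariant orders in the next proof is related to the study of definable orders by convex equivalence relations, as in~\cite{Simon}.

\begin{lemma}\label{lem:product}
Let $\bar m$ be a tuple of cells of $\M$ and $\chi$ a constraint over $\sigma$. Let each free cell variable $y$ of $\chi$ be assigned an entry $m_y$ of $\bar m$. One can compute a constraint $\chi^{\bar m}$ over $\Sigma$ such that, for all finite $\A$, all cells $c_y$ of the same sort as $m_y$, and all $G_{\bar m}$-invariant sets $\bar X$,
\[
\A\otimes\M\models\chi((c_y,m_y)_y,\bar X)\quad\text{iff}\quad\A\models\chi^{\bar m}((c_y)_y,\text{the codes of }\bar X).
\]
\end{lemma}
\begin{proof}
We use induction on $\chi$, for all $\bar m$ at once. Put $\Pf=\A\otimes\M$, $C=C(\Pf)$, and $H=G_{\bar m}$.

An inequality or negated atom holds in $\Pf$ iff it holds in one of the two factors, and its value in $\M$ is known. Set atoms are read off the codes. Sort tests, $\wedge$, and $\vee$ are clear. The witnesses for a quantifier $\exists X$ or $\allo$ form a compact space, by the remark after the proof of Lemma~\ref{lem:basic}, and $H$ acts continuously on it. By Lemma~\ref{lem:target}(3), there is an $H$-invariant witness if there is any. So $\exists X$ becomes a quantifier over codes.

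Consider $\allo(y,Z)\chi$, suppressing the other free variables. For every $n\geq0$ and every tuple $\bar p$ of cells that extends $\bar m$, we define two relations between $G_{\bar p}$-invariant subsets of $C$. The relation $\Step^n_{\bar p}(D,J)$ holds if one of the following is true.
\begin{itemize}
\item[(i)] $\Pf\models\chi(y,D)$ for all $y\in J$.
\item[(ii)] $n>0$, and there are a number $\ell$, at most the number of $G_{\bar p}$-invariant binary relations on $C(\M)$, a map $f:C(\A)\to\{1,\dots,\ell\}$, and a $G_{\bar p}$-invariant total preorder $\preceq$ on $\{1,\dots,\ell\}\times C(\M)$, such that
\[
\Reach^{n-1}_{\bar pm}(D\cup J_{\prec u},\,J_{\approx u})\quad\text{for all }u=(i,m)\in\{1,\dots,\ell\}\times C(\M).
\]
Here $J_{\prec u}=\{(c,m')\in J\mid(f(c),m')\prec u\}$, and $J_{\approx u}$ is defined likewise from the equivalence of the preorder.
\end{itemize}
The relation $\Reach^n_{\bar p}(D,I)$ holds if $I$ is contained in the least fixed point of the operator
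\[
Z\mapsto D\cup\bigcup\{J\mid\Step^n_{\bar p}(Z,J)\}
\]
on the finitely many $G_{\bar p}$-invariant sets. By induction on $n$, both relations are monotone in their first argument, so this is well defined. Let $n_0$ be the number of $H$-orbits on $C(\M)^2$. The lemma follows from three claims.

\smallskip\noindent\emph{Claim 1.} $\Step^n_{\bar p}$ and $\Reach^n_{\bar p}$ are expressed by computable constraints on codes.

\smallskip
We use induction on $n$. In (i), it suffices to consider $y=(c,m)$ for one $m$ from each $G_{\bar p}$-orbit. We quantify $c$ universally and use $\chi^{\bar pm}$, which exists by the outer induction. In (ii), there are finitely many choices of $\ell$ and $\preceq$. They can be computed, since being a total preorder can be checked on orbits of triples. The map $f$ is guessed by set quantifiers. The definitions commute with the action of $G_{\bar p}$, so one $m$ from each orbit again suffices. The codes of $D\cup J_{\prec u}$ and $J_{\approx u}$ for $G_{\bar pm}$ are Boolean combinations of the given codes and the classes of $f$. Finally, $\Reach^n_{\bar p}$ is a simultaneous least fixed point, with $J$ quantified existentially, so Lemma~\ref{lem:tools}(2) and~(4) apply.

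\smallskip\noindent\emph{Claim 2.} $\Reach^{n_0}_{\bar m}(\emptyset,C)$ implies $\Pf\models\allo(y,Z)\chi$.

\smallskip
Let $\Pf_0$ be a finite substructure that contains the values of the free cell variables. Let $Z_0$ be the least fixed point of $Z\mapsto\{y\mid\Pf_0\models\chi(y,Z)\}$. Call $D\subseteq C$ \emph{absorbed} if $D\cap C(\Pf_0)\subseteq Z_0$. We show by induction on $n$ that $\Step^n$, and hence $\Reach^n$, leads from absorbed sets only to absorbed sets. For (i), this follows from Lemma~\ref{lem:basic} and positivity. For (ii), suppose that some cell of $\Pf_0$ lies in $J\setminus Z_0$. Among the finitely many such cells, choose $(c,m)$ with $u=(f(c),m)$ minimal. Then $D\cup J_{\prec u}$ is absorbed. By induction so is $J_{\approx u}$, which contains $(c,m)$, a contradiction.

Thus $Z_0=C(\Pf_0)$, and ordering the cells by stages shows that $\Pf_0\models\allo(y,Z)\chi$. The claim follows by Lemma~\ref{lem:basic}(2).

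\smallskip\noindent\emph{Claim 3.} $\Pf\models\allo(y,Z)\chi$ implies $\Reach^{n_0}_{\bar m}(\emptyset,C)$.

\smallskip
Fix an $H$-invariant witnessing order $<$. For non-empty $I\subseteq C$, let $\below I$ be the set of cells below all of $I$. A \emph{segment} is a non-empty convex set $I$ such that, for each $g\in H$, either $gI=I$ or $gI\cap I=\emptyset$. Let $H_I$ be its setwise stabilizer. If $(c,m)\in I$, then $H_m\leq H_I$. The \emph{height} of $I$ is the largest $n$ for which there is a strictly increasing chain of groups $H_m=K_0<\dots<K_n=H_I$ with $(c,m)\in I$ for some $c$. A group between $H_m$ and $H$ is determined by its orbit of $m$, which is a union of $H_m$-orbits. There are at most $n_0$ of these, so heights are at most $n_0$.

We prove by induction on $n$ that
\[
\Reach^n_{\bar p}(\below I,I)\quad\text{whenever $I$ is a segment of height at most $n$ and }G_{\bar p}\leq H_I.
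\]
The case $I=C$ and $\bar p=\bar m$ is the claim.

Let $K=H_I$, and consider the convex hulls of the finitely many $K$-orbits in $I$. If a point $x$ of an orbit $O'$ lies between points $x_1\leq x_2$ of an orbit $O$, then $O'$ is contained in the hull of $O$, by invariance. Taking $g\in K$ with $gx_1=x_2$ gives $x\leq x_2\leq gx$, so $O$ is also contained in the hull of $O'$. The hulls therefore partition $I$ into finitely many $K$-invariant convex sets. By going through them in increasing order, it suffices to show $\Step^n_{\bar p}(\below J,J)$ for each hull $J$.

If $J$ is a singleton, then (i) holds by the choice of $<$. Otherwise, $J$ is the hull of an orbit $\{c_0\}\times\Lambda$ with more than one point. This orbit has no largest point, as $K$ acts transitively and preserves the order. For $x\in C$, put
\[
\cut(x)=\{m\in\Lambda\mid(c_0,m)\leq x\}.
\]
These sets are linearly ordered by inclusion, and $\cut(gx)=g\,\cut(x)$ for $g\in K$. For $x\in J$, the set $\cut(x)$ is a non-empty proper subset of the $K$-orbit $\Lambda$, so it is not $K$-invariant.

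Group the points of $J$ by their cuts. The classes are convex and are permuted by $K$, while elements of $H\setminus K$ move them out of $I$. So each class $I'$ is a segment, and $H_{I'}$ is a \emph{proper} subgroup of $K$. Hence $I'$ has smaller height than $I$, and in particular $n>0$.

For $c\in C(\A)$, let $f(c)$ be the relation $\{(m',m)\mid(c,m)\in C,\ m'\in\cut(c,m)\}$. It is invariant under $K$ and hence under $G_{\bar p}$. Identify the values of $f$ with $1,\dots,\ell$. Compare pairs $(\rho,m)$, for $\rho$ a value of $f$, by inclusion of the sets $\{m'\mid(m',m)\in\rho\}$. Each of these sets is a cut or empty, so this is a $G_{\bar p}$-invariant total preorder.

Let $u=(\rho,m)$. If $J_{\approx u}$ is empty, then the condition in (ii) is trivial. Otherwise, $J_{\approx u}$ is a class $I'$ as above, with $G_{\bar pm}\leq H_{I'}$ and $\below I'=\below J\cup J_{\prec u}$. The induction hypothesis gives $\Reach^{n-1}_{\bar pm}(\below I',I')$. So (ii) holds.
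\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:image}]
In this proof, $\kappa$ ranges over subsets of $\bar L$, and colours do not include $r$. We first arrange that in each template for $\beta$, the sets $\lambda(\kappa)$ are pairwise disjoint.

Let $\mathfrak N$ be the finite structure with full relations whose elements are the triples $(I,\gamma,\kappa)$, with $I$ a set of positions in cells and $\gamma$ a sort. A cell of $\mathfrak N$ of sort $\gamma$ \emph{shows} $\kappa$ if, for each of its positions $i$, its $i$-th entry has the form $(I,\gamma,\kappa)$ with $i\in I$. On the target $[\mathfrak N]$, let $\nu(\kappa)=\nu(\kappa+r)$ contain the patterns in which some entry shows $\kappa$ and no entry shows another colour. These sets are disjoint for different $\kappa$.

Every finite structure with an assignment maps to $([\mathfrak N],\nu)$. Indeed, take a run with one homomorphism for each cell $d$. It sends $y$ to the triple consisting of the positions of $y$ in $d$, the sort of $d$, and the colour of $d$. Under it, the image of $d$ shows the colour of $d$, and the image of no other cell shows a colour. Combining each template for $\beta$ with $([\mathfrak N],\nu)$, as in the conjunction case of Lemma~\ref{lem:template}, gives disjointness and preserves~\eqref{eq:mono}.

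In such a template $(\M,\lambda)$, say that a cell $m$ has colour $\kappa$ if $[m]\in\lambda(\kappa)$. Call $m$ a \emph{root} if $[m]\in\lambda(\kappa+r)$ for some $\kappa$, which is then its colour. Let $\A$ be finite. In $\Pf=\A\otimes\M$, interpret $\bar L$ according to the colour of the second component, and let
\[
U=\{(c,m)\mid m\text{ has a colour }\kappa\text{ and }c\notin X_\kappa\}.
\]
We claim that Point~2 holds iff, for some template and some root $m$,
\[
(a,m)\in U^\circ\quad\text{and}\quad\Pf|U\not\models\alpha((a,m),\bar L).
\]
Given $\Y$ and $g$, let $h$ map $\Y$ to a template for $\beta$. Then $(g,h)$ is a colour-preserving homomorphism to $\Pf|U$, and $m=h(r)$ is a root. So $\alpha$ fails by Lemma~\ref{lem:basic}(1). Conversely, by Lemma~\ref{lem:basic}(2), $\alpha$ fails in a finite substructure $\Y$ of $\Pf|U$, with $r=(a,m)$. The second projection shows $\Y\models\beta$, and the first projection is the required $g$.

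The sets $U$ and $\bar L$ are $G$-invariant, and their codes are given by sort tests and complements of the $X_\kappa$. Let $\eta$ be the conjunction, over all templates and one root $m$ from each orbit, of
\[
\neg\gamma(c)\ \vee\ \big(r\notin U^\circ\vee\alpha^U\big)^{m},
\]
where $\gamma$ is the sort of $m$, the superscript $m$ refers to Lemma~\ref{lem:product}, and we substitute $c$ for $r$ and these codes for the set variables. This is correct for finite $\A$. In particular it is monotone in $\bar X$, so we can make $\bar X$ positive. Both Points~1 and~2 hold in an arbitrary structure iff they hold in some finite substructure containing $a$. The equivalence therefore extends to all $\A$.

For the last statement, let $\A$ be the one-element structure with full relations, let all $X_\kappa$ be empty, and evaluate $\eta$ at each cell.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
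The translation commutes with everything except modalities. Consider $[\chi](\bar\vp)$, and let $(\M,\lambda)$ be a template for $\chi(c,\bar X)$. By~\eqref{eq:mono}, for each orbit $o$ of cells there are positive Boolean formulas $b_o(\bar X)$ and $b'_o(\bar X)$ that express $o\in\lambda(\kappa)$ and $o\in\lambda(\kappa+c)$, where $\kappa$ is the set of true $X_i$. Let $(V_o)_o$ be the greatest solution of
\begin{equation}\label{eq:gfp}
V_o=b_o(\bar\vp^*)\wedge[\Hom_{\M,o}](\bar V).
\end{equation}
We translate $[\chi](\bar\vp)$ to the disjunction of $b'_o(\bar\vp^*)\wedge V_o$ over all templates and all $o$.

In each of the three points, we have a system, a structure $\A$, and a map $n\mapsto\hat n$ from nodes to cells of $\A$ that is induced by a homomorphism on each block. In Points~1 and~3 this map is the identity. Preimages commute with Boolean operations and with fixed point iteration. It therefore suffices to fix sets $\bar X$ of cells of $\A$, interpret $\bar\vp^*$ by their preimages, and show that the translation holds at $n$ iff $\A\models\chi(\hat n,\bar X)$.

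Colour the cells of $\A$ by $\bar X$. For a given template, let $O(a)$ be the set of orbits $o$ such that every finite substructure containing $a$ maps to the template with $a$ sent into $o$. There are finitely many templates and orbits, and the finite substructures are directed. So Lemmas~\ref{lem:basic} and~\ref{lem:template} give
\[
\A\models\chi(a,\bar X)\quad\text{iff}\quad O(a)\cap\lambda(\kappa(a)+c)\neq\emptyset\text{ for some template.}
\]

We first show that $o\in O(\hat n)$ implies $n\in V_o$. Let $\A_0$ be a finite substructure containing $\hat n$. Of the finitely many assignments $e\mapsto o_e$ of orbits to its cells with $o_{\hat n}=o$, one is realized by maps to the template from all finite substructures that contain $\A_0$. For this assignment, $o_e\in O(e)$ for all $e$. Taking $\A_0$ to contain the image of a given block, we see that the sets $\{n\mid o\in O(\hat n)\}$ form a post-fixed point of~\eqref{eq:gfp}. Hence $\A\models\chi(\hat n,\bar X)$ always implies the translation.

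For the converse, let $n\in V_o$. In Point~1, every finite substructure is a block, so $o\in O(n)$ is immediate.

In Point~2, let $\A_0$ be a finite substructure of $|\T|$ containing $\hat n$. Choose representatives in blocks for all its cells and atoms, with $n$ representing $\hat n$. Choose a finite connected set of blocks that contains them and in which representatives of the same element are already identified. We map these blocks to $\M$, working outwards from $n$, so that $n$ is sent into $o$ and every node $e$ is sent into an orbit $o'$ with $e\in V_{o'}$. Each new block shares exactly one node $e$ with the earlier ones. By~\eqref{eq:gfp}, it has a suitable homomorphism that sends $e$ into the same orbit as before. After composing with an element of $G$, it sends $e$ to the same cell. The resulting maps induce a map from $\A_0$ to the template. So $o\in O(\hat n)$.

In Point~3, suppose first that $\A=|\T|$, with blocks of at most $k$ elements. Every block of $\T$ maps into a block of $\A^{\leq k}$. So the preimage of the solution of~\eqref{eq:gfp} in $\A^{\leq k}$ is a post-fixed point in $\T$, and $o\in O(n)$ follows from the previous paragraph. Finally, suppose that $\chi$ is $k$-bounded. If the translation holds at $n$, then every block containing $n$ maps to the template with $c=n$, and thus satisfies $\chi$. Hence $\A\models\chi(n,\bar X)$.
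\end{proof}

\end{document}
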